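# Polynomial-Time Robust Price Schedules for Substitute Goods with Finite-Sample Revenue Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust price optimization protects the revenue of $M$ products against errors in a least-squares demand model with $N$ features. The existing method reaches a local optimum, needs an oracle for a generally NP-hard problem, and has only an asymptotic guarantee. We remove these limitations for additive demand on finite price ladders, assuming that the products are truly substitutes and that a schedule of prices may be used. One semidefinite program yields a markdown schedule that earns at least the global robust optimum under every substitute model in the uncertainty set. With Gaussian noise and enough records to estimate its covariance, the schedule loses $O(\sqrt{M+N})$ standard errors, measured at the optimal price alone. This is minimax optimal for linear demand. For Gaussian noise and any compact strategy set, we also give a revenue guarantee that holds at level $1-\alpha$ with about $N/\alpha$ records, even when the robustness radius is selected from a finite set using the data. Averaged over noise levels, it understates the true value of the optimized objective by $O(w^{1/3})$ noise units, where a uniform bound subtracts $w$. The exponent $1/3$ is optimal over general feature maps.

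## 1 Introduction

A retailer who sets prices from a fitted demand model needs prices that are profitable, a forecast that can be trusted, and a way to compute both. Prescriptive price optimization [Ito and Fujimaki, 2016; 2017] fits a regression and solves a binary quadratic program. When the fitted model has the substitute-goods property, this program is a minimum cut problem.

[Yabe *et al.*, 2017] showed that the estimation error is matrix normal and proposed maximizing the worst-case revenue over a confidence region of radius $\lambda$. They reach a local optimum with logarithmically many calls to a non-robust oracle. They also show that the robust value is asymptotically conservative when the true optimum is unique.

Two difficulties remain. The estimate need not inherit the substitute-goods property: a cross effect that is truly zero is estimated as negative half of the time. The oracle therefore loses the structure that made it efficient. Moreover, a limit taken with the number of products fixed does not say which $\lambda$ is safe, or profitable, for a given data set.

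This paper makes two contributions. First, we show that tractability of the *true* model is enough. For additive substitute demand, one semidefinite program gives a schedule whose guarantee over substitute models is at least the global robust optimum (Theorem 4). For linear demand and Gaussian noise, no procedure of any running time has a smaller worst-case order of loss (Theorems 5 and 11).

Second, we give a finite-sample guarantee under Gaussian noise of unknown covariance (Theorem 9). The residuals let us generate estimates that are exchangeable with an unobservable estimate whose error is a multiple of the actual error. A rank argument then certifies the revenue of the strategy computed from the full least-squares estimate. Averaged over noise levels, the cost of certification is of the order of the cube root of the uniform error (Corollary 10). For general feature maps this order cannot be improved (Theorem 12).

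## 2 Problem Settings

### 2.1 Price Optimization for Substitute Goods

Product $j$ has a price ladder $P_j=\{p_{j,0}<\dots<p_{j,L}\}$, and $\mathcal X=\prod_{j=1}^M P_j$. Sales follow
$$y=A^*v(x)+\varepsilon,\qquad v(x)=\sum_{j=1}^M v_j(x_j),$$
where the maps $v_j:\mathbf R\to\mathbf R^N$ are known and $A^*\in\mathbf R^{M\times N}$ is unknown. *Linear demand* means $v(x)=(x^\top,1)^\top$. Write
$$R_A(x)=x^\top Av(x)=\langle A,xv(x)^\top\rangle,\qquad R=R_{A^*},$$
and let $x^*$ maximize $R$ on $\mathcal X$. Let $\mathcal S$ be the set of matrices $A$ for which $(Av_j(\cdot))_i$ is nondecreasing on $P_j$ whenever $i\ne j$.

**Assumption 1.** The products are substitutes, that is, $A^*\in\mathcal S$.

A *schedule* is a distribution $\mu$ on $\mathcal X$, implemented by charging $x$ for a fraction $\mu(x)$ of the selling period. Its revenue is $R_A(\mu)=\sum_x\mu(x)R_A(x)$, and its *loss* is $R(x^*)-R(\mu)$. It is a *markdown schedule* if its support can be ordered so that no price ever rises.

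### 2.2 Matrix Normal Uncertainty

We observe $D$ records at fixed historical prices, which need not lie in $\mathcal X$. Their noise vectors are independent $\mathcal N(0,\Sigma^*)$, with $\Sigma^*\succ0$ unknown. Let $V$ and $Y$ have the features and sales as columns, and assume $W=VV^\top\succ0$. The least-squares estimate is $\hat A=YV^\top W^{-1}$, with error $E=\hat A-A^*$. The standard error of $R_{\hat A}(x)$ is
$$\mathrm{se}(x)=\|\Sigma^{*1/2}x\|\,\|W^{-1/2}v(x)\|.$$

Fix $n\ge0$ with $\nu:=D-(n+1)N\ge1$. Complete $\Gamma_0=W^{-1/2}V$ to an orthogonal matrix by adding row blocks $\Gamma_1,\dots,\Gamma_n\in\mathbf R^{N\times D}$ and $\Gamma'\in\mathbf R^{\nu\times D}$. Define the observable matrices
$$E_k=Y\Gamma_k^\top W^{-1/2}\quad(1\le k\le n),\qquad \hat\Sigma=\nu^{-1}Y\Gamma'^\top\Gamma'Y^\top. \tag{1}$$

**Proposition 2.** *The matrices $E,E_1,\dots,E_n,\hat\Sigma$ are independent. Each of $E,E_1,\dots,E_n$ has the law of $\Sigma^{*1/2}UW^{-1/2}$, and $\hat\Sigma$ has the law of $\Sigma^{*1/2}U'U'^\top\Sigma^{*1/2}/\nu$. Here $U$ and $U'$ are standard Gaussian matrices of sizes $M\times N$ and $M\times\nu$.*

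*Proof.* Multiplying the noise matrix $Y-A^*V$ on the right by an orthogonal matrix preserves its law. We have $E=(Y-A^*V)\Gamma_0^\top W^{-1/2}$, while $V\Gamma_k^\top=0$ for $k\ge1$ and $V\Gamma'^\top=0$. □

Let
$$\mathcal C_\lambda=\{\hat A+\hat\Sigma^{1/2}UW^{-1/2}:\|U\|_F\le\lambda\}.$$
The problem of [Yabe *et al.*, 2017], in the form given by their Lemma 3, is
$$\max_{x\in\mathcal X}\min_{A\in\mathcal C_\lambda}R_A(x)=\max_{x\in\mathcal X}\Big\{R_{\hat A}(x)-\lambda\|\hat\Sigma^{1/2}x\|\,\|W^{-1/2}v(x)\|\Big\}. \tag{2}$$
For general $\hat A$, it contains maximum cut already at $\lambda=0$.

We use two standard facts.

**(G1)** [Davidson and Szarek, 2001] A standard Gaussian $a\times b$ matrix satisfies $\mathbb E\|U\|_{\rm op}\le\sqrt a+\sqrt b$. For $\tau\ge0$, the event $\|U\|_{\rm op}>\sqrt a+\sqrt b+\tau$ has probability at most $e^{-\tau^2/2}$. If $a\le b$, so does the event that its least singular value is below $\sqrt b-\sqrt a-\tau$.

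**(G2)** [Boucheron *et al.*, 2013] A centered $c$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $c^2$. The maximum of $k$ centered variables with this proxy has expectation at most $c\sqrt{2\log k}$.

## 3 Robust Price Optimization without an Oracle

### 3.1 Relaxation and Rounding

Encode $x$ by the vector $b$ with $b_0=1$ and $b_{(j,l)}=\mathbf 1[x_j\ge p_{j,l}]$ for $1\le l\le L$. Then $x=\Pi b$ and $v(x)=\Phi b$. Column $0$ of $\Pi$ is the lowest price vector, and column $0$ of $\Phi$ is its feature vector. The other columns are
$$\Pi_{(j,l)}=(p_{j,l}-p_{j,l-1})e_j,\qquad \Phi_{(j,l)}=v_j(p_{j,l})-v_j(p_{j,l-1}).$$

Let $\mathcal B$ consist of the symmetric matrices $B\succeq0$ with
$$B_{00}=1,\qquad B_{(j,k),(j,l)}=B_{0,(j,l)}\ \ (k\le l),\qquad B_{aa'}\le B_{0a}\ \ (a,a'\ne0).$$
It contains $bb^\top$ for every encoded price vector. Hence the compact convex set $\mathcal Z_{\rm sdp}=\{\Pi B\Phi^\top:B\in\mathcal B\}$ contains $\mathcal Z_0=\{xv(x)^\top:x\in\mathcal X\}$.

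For $B\in\mathcal B$, put $m_a=B_{0a}=B_{aa}$. Semidefiniteness gives $m_a\in[0,1]$, and the linear constraints give $m_{(j,1)}\ge\dots\ge m_{(j,L)}$. Thus $b_a(u)=\mathbf 1[u\le m_a]$ encodes a price vector for every $u\in(0,1]$. Let $\mu_B$ be the law of this vector for uniform $u$. It is a markdown schedule with at most $ML+1$ stages.

**Lemma 3.** *For all $B\in\mathcal B$ and $A\in\mathcal S$, we have $R_A(\mu_B)\ge\langle A,\Pi B\Phi^\top\rangle$.*

*Proof.* Let $\bar B=\int_0^1b(u)b(u)^\top du$, so that $\bar B_{aa'}=\min\{m_a,m_{a'}\}\ge B_{aa'}$. Equality holds unless $a$ and $a'$ belong to two different products. We have
$$R_A(\mu_B)-\langle A,\Pi B\Phi^\top\rangle=\langle\Pi^\top A\Phi,\bar B-B\rangle.$$
For $i\ne j$, entry $((i,k),(j,l))$ of $\Pi^\top A\Phi$ is $(p_{i,k}-p_{i,k-1})(A\Phi_{(j,l)})_i$, which is nonnegative. □

Rounding may lower the predicted revenue, since $\hat A$ need not lie in $\mathcal S$. Under Assumption 1 it cannot lower the true revenue.

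With $\|\cdot\|_*$ denoting the nuclear norm, define
$$F_\lambda=\max_{Z\in\mathcal Z}\{\langle\hat A,Z\rangle-\lambda\pi(Z)\},\qquad \pi(Z)=\|\hat\Sigma^{1/2}ZW^{-1/2}\|_*. \tag{3}$$
For $\mathcal Z=\mathcal Z_0$, this is problem (2).

> **Algorithm 1** Robust Markdown Schedule
> **Require:** $\hat A,\hat\Sigma,W,\lambda$
> 1. Solve (3) with $\mathcal Z=\mathcal Z_{\rm sdp}$, obtaining $\hat Z=\Pi B\Phi^\top$.
> 2. Let $\hat x$ maximize $R_{\hat A}$ on the support of $\hat\mu=\mu_B$.
> 3. Output $\hat\mu$, $\hat x$ and $F_\lambda$.

Step 1 is a semidefinite program of polynomial size. The moments of independent uniform prices give an explicit relative interior point of the bounded set $\mathcal B$. A feasible $\delta$-optimal solution can therefore be found in time polynomial in the input size and $\log(1/\delta)$ [Grötschel *et al.*, 1988]. We state results for exact solutions. In this section, accuracy $\delta$ changes the bounds by at most $\delta$.

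Let $\mathcal O_\lambda\supseteq\mathcal C_\lambda$ be defined like $\mathcal C_\lambda$, with the operator norm in place of the Frobenius norm.

**Theorem 4.** *For every $\hat A$ and $\lambda\ge0$, Algorithm 1 satisfies*
$$R_A(\hat\mu)\ \ge\ F_\lambda\ \ge\ \max_{x\in\mathcal X}\min_{A'\in\mathcal C_\lambda}R_{A'}(x)\qquad\text{for all }A\in\mathcal S\cap\mathcal O_\lambda.$$

*Proof.* The operator and nuclear norms are dual, so $\langle A,\hat Z\rangle\ge\langle\hat A,\hat Z\rangle-\lambda\pi(\hat Z)$ for $A\in\mathcal O_\lambda$. Lemma 3 gives the first inequality. The inclusion $\mathcal Z_0\subseteq\mathcal Z_{\rm sdp}$ gives the second. □

The algorithm does not compute the optimum of (2). It attains at least that value by using a schedule and protecting only against substitute models.

### 3.2 Bounds on the Revenue Loss

**Theorem 5.** *Suppose Assumption 1 holds. Let $0<\alpha<1$, $\tau=\sqrt{2\log(3/\alpha)}$ and $D\ge N+4(\sqrt M+\tau)^2$. Run Algorithm 1 with $n=0$ in (1) and $\lambda=2(\sqrt M+\sqrt N+\tau)$. With probability at least $1-\alpha$,*
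$$R(\hat\mu)\ \ge\ F_\lambda\ \ge\ \max_{x\in\mathcal X}\{R(x)-2\lambda\,\mathrm{se}(x)\}.$$
*On this event, $\hat\mu$ loses at most $2\lambda\,\mathrm{se}(x^*)$, and the single price vector $\hat x$ loses at most $3\lambda\max_x\mathrm{se}(x)$.*

*Proof.* By Proposition 2 and (G1), with probability at least $1-\alpha$,
$$\|\Sigma^{*-1/2}EW^{1/2}\|_{\rm op}\le\lambda/2,\qquad \Sigma^*/4\preceq\hat\Sigma\preceq9\Sigma^*/4.$$
Then $A^*\in\mathcal O_\lambda$, so Theorem 4 applies. Also $|R_E(x)|\le\lambda\,\mathrm{se}(x)/2$, and the penalty in (2) is at most $3\lambda\,\mathrm{se}(x)/2$. This proves the displayed inequalities. Finally, $R_{\hat A}(\hat x)\ge R_{\hat A}(\hat\mu)$ gives
$$R(\hat\mu)-R(\hat x)\le\max_xR_E(x)-\min_xR_E(x), \tag{4}$$
which is at most $\lambda\max_x\mathrm{se}(x)$. □

The schedule's bound requires the history to be informative only at the optimal price. For linear demand, there is also a guarantee that holds for any estimator and any noise.

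**Theorem 6.** *Suppose demand is linear and Assumption 1 holds. Let $\hat A$ be any matrix, $E=\hat A-A^*$, and $\Delta=\max_xR_E(x)-\min_xR_E(x)$. With $\lambda=0$, the schedule $\hat\mu$ loses at most $5\Delta$, and $\hat x$ loses at most $6\Delta$.*

For comparison, the corresponding bound for exact maximization of $R_{\hat A}$ is $\Delta$.

*Proof.* Rescale each price affinely to a variable $z_i$ whose extreme values are $\pm1$. Write $z=\Pi'b$ and
$$R_E=\sum_iq_i(z_i)+z^\top Qz,$$
where $Q$ is symmetric with zero diagonal. Since $B$ and $\bar B$ agree on all entries that involve at most one product,
$$\langle E,\hat Z\rangle-R_E(\hat\mu)=\langle Q,\Pi'B\Pi'^\top\rangle-\langle Q,\Pi'\bar B\Pi'^\top\rangle. \tag{5}$$
The two matrices paired with $Q$ are positive semidefinite and have the same diagonal, with entries at most $1$. Grothendieck's inequality bounds each term in absolute value by $K_G\max_{z,z'\in\{\pm1\}^M}z^\top Qz'$, where $K_G<2$ [Krivine, 1979].

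Now $z^\top Qz'=u^\top Qu-u'^\top Qu'$ for $u=(z+z')/2$ and $u'=(z-z')/2$. The form $u^\top Qu$ is multilinear, so its extremes on $[-1,1]^M$ occur at vertices. At a vertex it equals, up to an additive constant, the average of $R_E$ at that vertex and at the opposite one. Hence $z^\top Qz'\le\Delta$, and (5) is at most $4\Delta$.

By Lemma 3 and the optimality of $\hat Z$,
$$R(\hat\mu)\ge\langle\hat A,\hat Z\rangle-\langle E,\hat Z\rangle\ge R(x^*)+R_E(x^*)-R_E(\hat\mu)-4\Delta\ge R(x^*)-5\Delta.$$
Inequality (4) gives the bound for $\hat x$. □

## 4 Probabilistic Guarantees for Any Radius

The radius in Theorem 5 covers all strategies at once. A radius fixed in advance cannot avoid this: at $A^*=0$, the value $F_\lambda$ is an overestimate as soon as $\langle E,Z\rangle>\lambda\pi(Z)$ for some $Z$. Smaller radii may be more profitable, so we now certify them as well.

In this section, $\mathcal Z$ is *any* nonempty compact set of matrices other than $\{0\}$. We certify the value $\langle A^*,Z\rangle$ of the solution of (3). On $\mathcal Z_0$ this is the true revenue, and neither additivity nor Assumption 1 is needed, but (3) must be solved globally. On $\mathcal Z_{\rm sdp}$ each program is solvable in polynomial time, and under Assumption 1 this value is a lower bound on the schedule's true revenue.

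### 4.1 Exchangeable Copies of an Inflated Error

Multiplying the noise by $t>0$ turns (3) into
$$F_\lambda(t)=\max_{Z\in\mathcal Z}\big\{\langle A^*,Z\rangle+t\big(\langle E,Z\rangle-\lambda\pi(Z)\big)\big\}.$$
Let $Z_\lambda(t)$ be the maximizer returned by a fixed measurable rule. Only the case $t=1$ is observed. For $s>1$, extrapolate linearly to zero noise by setting
$$I_\lambda=\frac{sF_\lambda(1)-F_\lambda(s)}{s-1}.$$

**Lemma 7.** *It holds that $\langle A^*,Z_\lambda(s)\rangle\le I_\lambda\le\langle A^*,Z_\lambda(1)\rangle$.*

*Proof.* For the upper bound, use $Z_\lambda(1)$ as a feasible point in $F_\lambda(s)$. For the lower bound, use $Z_\lambda(s)$ as a feasible point in $F_\lambda(1)$. In both cases the terms involving $E$ and $\pi$ cancel. □

We therefore need an upper bound on $F_\lambda(s)$, which depends on the unobservable matrix $A_0=A^*+sE$. With $\bar E=n^{-1}\sum_{k=1}^nE_k$, define the observable matrices
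$$A_k=\hat A+\sqrt{s-1}\,\Big(\sqrt s\,(E_k-\bar E)+\sqrt{n+s}\,\bar E\Big),\qquad 1\le k\le n. \tag{6}$$

**Lemma 8.** *The tuple $(A_0,\dots,A_n)$ is independent of $\hat\Sigma$ and has the law of*
$$\big(A^*+\sqrt s\,H+\sqrt{s(s-1)}\,H_k\big)_{k=0}^n,$$
*where $H,H_0,\dots,H_n$ are independent copies of $E$. In particular, it is exchangeable.*

*Proof.* The tuple is jointly Gaussian with means $A^*$, and all cross-covariances are multiples of the covariance of $E$. For $k,l\ge1$, the multiple is
$$1+(s-1)\Big(s\big(\mathbf 1_{k=l}-\tfrac1n\big)+\tfrac{n+s}{n}\Big)=s+s(s-1)\mathbf 1_{k=l}.$$
It is $s$ for the pair $(0,k)$ and $s^2$ for $(0,0)$. These are the covariances of the stated law. Independence of $\hat\Sigma$ follows from Proposition 2. □

### 4.2 Certification Algorithm

Fix an integer $K\ge1$ and a finite nonempty set $\Lambda\subset[0,\infty)$. Take $n=K+1$, which requires $D>(K+2)N$.

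> **Algorithm 2** Certified Choice of the Radius
> **Require:** $V,Y,\mathcal Z,\Lambda,K,s$
> 1. Form $\hat\Sigma$ and $A_1,\dots,A_n$ by (1) and (6).
> 2. For $\lambda\in\Lambda$ and $1\le k\le n$, solve (3) and compute $G_k(\lambda)=\max_{Z\in\mathcal Z}\{\langle A_k,Z\rangle-s\lambda\pi(Z)\}$.
> 3. Set $T=\max_{1\le k\le K}\max_{\lambda\in\Lambda}\{G_k(\lambda)-G_n(\lambda)\}$.
> 4. Set $r_\lambda=(sF_\lambda-G_n(\lambda)-T)/(s-1)$, and let $\hat\lambda$ maximize $r_\lambda$.
> 5. Output $\hat Z=Z_{\hat\lambda}(1)$ and $\hat r=r_{\hat\lambda}$.

The algorithm solves $(K+2)|\Lambda|$ programs. To analyze it, define the noise unit $\sigma$, the uniform error $w$ in that unit, and the benchmark $\Psi$:
$$\sigma=\max_{Z\in\mathcal Z}\|\Sigma^{*1/2}ZW^{-1/2}\|_*,\qquad w=\frac1\sigma\,\mathbb E\max_{Z\in\mathcal Z}\langle E,Z\rangle,\qquad \Psi(t)=\max_{\lambda\in\Lambda}\mathbb E\langle A^*,Z_\lambda(t)\rangle.$$
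Fact (G1) gives $w\le\sqrt M+\sqrt N$. On $\mathcal Z_0$ we have $\sigma=\max_x\mathrm{se}(x)$, and (G2) gives $w\le\sqrt{2\log|\mathcal X|}$. Put
$$\kappa=\log((K+1)|\Lambda|),\qquad \rho=2\sigma\sqrt{\kappa s/(s-1)}.$$

**Theorem 9.** *Let $D>(K+2)N$ and $s>1$. For every $A^*$ and $\Sigma^*$, Algorithm 2 has the following properties.*

1. $\mathbb P(\langle A^*,\hat Z\rangle\ge\hat r)\ge K/(K+1)$.
2. $\mathbb E\langle A^*,\hat Z\rangle\ge\mathbb E\hat r\ge\Psi(s)-\rho$.
3. *If $|\Lambda|=1$, then* $\mathbb E(\langle A^*,\hat Z\rangle-\hat r)_+\le\Psi(1)-\Psi(s)+\rho$.

*Proof.* Define $G_0$ from $A_0$ as in Step 2, so that $G_0(\lambda)=F_\lambda(s)$. Let $T_k=\max_\lambda\{G_k(\lambda)-G_n(\lambda)\}$. By Lemma 8, the variables $T_0,\dots,T_K$ are exchangeable. Hence $\mathbb P(T_0>T)\le1/(K+1)$ and $\mathbb ET\ge\mathbb ET_0$. For every $\lambda$,
$$(s-1)(I_\lambda-r_\lambda)=T+G_n(\lambda)-G_0(\lambda)\ge T-T_0. \tag{7}$$
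Together with Lemma 7 at $\hat\lambda$, this proves part 1 and the first inequality of part 2.

Next, use the representation in Lemma 8 and condition on $\hat\Sigma$ and $H$. For fixed $\lambda$, the $G_k(\lambda)$ are then independent and identically distributed. Each is a $\sigma\sqrt{s(s-1)}$-Lipschitz function of a standard Gaussian matrix, because the Frobenius norm is at most the nuclear norm. By (G2), each difference $G_k(\lambda)-G_l(\lambda)$ is centered and sub-Gaussian with proxy $2\sigma^2s(s-1)$. Consequently $\mathbb ET\le(s-1)\rho$.

The equality in (7) now gives $\mathbb Er_\lambda\ge\mathbb EI_\lambda-\rho$. Lemma 7 and $\hat r\ge r_\lambda$ complete part 2.

If $|\Lambda|=1$, then
$$(s-1)(I_\lambda-r_\lambda)_+=\max_{0\le k\le K}\{G_k(\lambda)-G_0(\lambda)\}.$$
Its expectation is at most $(s-1)\rho$ by (G2), and Lemma 7 gives part 3. □

Thus $K=19$ gives a 95% guarantee. No uniqueness, margin or curvature condition is needed. If the programs are solved feasibly to accuracy $\delta$, subtracting $2\delta/(s-1)$ from $\hat r$ preserves part 1. Indeed, the upper bound in Lemma 7 holds for any feasible point with its own objective value, and $G_n+T$ is underestimated by at most $2\delta$.

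### 4.3 Analysis of Conservativeness

The term $\Psi(1)-\Psi(s)$ can be large, but not at many noise levels. Let $\mathbb E_t$ and $\mathbb P_t$ refer to noise covariance $t^2\Sigma^*$, and write
$$\operatorname{Av}g=\frac1{\log2}\int_1^2g(t)\,\frac{dt}{t}.$$

**Corollary 10.** *Let $\bar w\ge\max\{w+\min\Lambda,\sqrt\kappa\}$ and $s=1+(\kappa/\bar w^2)^{1/3}$. Under the conditions of Theorem 9, for every $A^*$,*
$$\operatorname{Av}\big[\Psi(t)-\mathbb E_t\hat r\big]\le9\sigma(\kappa\bar w)^{1/3}.$$
*If $|\Lambda|=1$, the same bound holds for $\operatorname{Av}\mathbb E_t(\langle A^*,\hat Z\rangle-\hat r)_+$.*

*Proof.* By Theorem 9, both integrands are at most $\Psi(t)-\Psi(st)+t\rho$. Let $Z^*$ maximize $\langle A^*,Z\rangle$, with value $V^*$. The quantity
$$\pi(Z^*)=\operatorname{tr}\big[(W^{-1/2}Z^{*\top}\hat\Sigma Z^*W^{-1/2})^{1/2}\big]$$
is concave in $\hat\Sigma$, so $\mathbb E\pi(Z^*)\le\sigma$. Comparing $Z_\lambda(t)$ with $Z^*$ at $\lambda=\min\Lambda$ gives $V^*-t\sigma\bar w\le\Psi(t)\le V^*$. Therefore
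$$\int_1^2\frac{\Psi(t)-\Psi(st)}t\,dt=\int_1^s\frac{\Psi(t)}t\,dt-\int_2^{2s}\frac{\Psi(t)}t\,dt\le2\sigma\bar w\,s\log s.$$
Since $s\le2$, we have $s\log s\le2(s-1)\log2$. The average is thus at most
$$4(s-1)\sigma\bar w+\frac{\rho}{\log2}\le\Big(4+\frac{2\sqrt2}{\log2}\Big)\sigma(\kappa\bar w)^{1/3}\le9\sigma(\kappa\bar w)^{1/3}.\qquad\square$$

For linear demand with $0\in\Lambda$ and fixed $K$ and $|\Lambda|$, this is $O(M^{1/6})$ units of $\sigma$. The radius in Theorem 5 is of order $M^{1/2}$. Only the tightness is averaged: the guarantee is valid at every noise level.

## 5 Lower Bounds

### 5.1 Revenue Loss

**Theorem 11.** *Let demand be linear, $M\ge2$, $\Sigma^*=I$ and $P_j=\{1-\delta,1+\delta\}$, with $0<\delta\le1/2$. Fix any historical prices in $[1/2,3/2]^M$. For every procedure that outputs a schedule, there is $A^*\in\mathcal S$ for which, with probability at least $1/7$, the loss is at least*
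$$\frac{\delta M^{3/2}}{17\sqrt D}.$$

*Proof.* Put $z=x-\mathbf 1$, $m=\lfloor M/2\rfloor$, $m'=M-m$, $\epsilon=(m'D)^{-1/2}$ and $\gamma=\epsilon m'(1+\delta)$. For $\omega\in\{\pm1\}^m$, let the mean demands be
$$C-(C+\gamma)z_j\quad(j\le m),\qquad C+\epsilon\sum_{j\le m}(1+\omega_j)z_j\quad(\text{products }i>m),$$
with $C\ge\max\{\gamma,\epsilon m\}$. These demands are nonnegative and define a model in $\mathcal S$.

Raising a price with index $i>m$ never lowers revenue. When all these prices are high, revenue equals a constant plus $\gamma\sum_{j\le m}\omega_jz_j$. The loss is therefore at least $2\gamma\delta m\,\theta$, where $\theta\in[0,1]$ is the schedule's average fraction of indices $j\le m$ with $z_j\ne\delta\omega_j$.

Flipping one $\omega_j$ changes the law of the data by Kullback–Leibler divergence at most $m'D\epsilon^2/2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\omega$, each sign is consequently missed with probability at least $1/4$, so $\mathbb E\theta\ge1/4$. This implies $\mathbb P(\theta\ge1/8)\ge1/7$, which must then hold for some fixed $\omega$. Finally, use $m\ge M/3$ and $m'\ge M/2$. □

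To compare with Theorem 5, take historical prices $1\pm1/2$ whose centered columns are balanced and orthogonal, as supplied by a Hadamard matrix. Then
$$\mathrm{se}(x)\le\tfrac32\sqrt{M(1+4\delta^2M)/D}.$$
If $4\delta^2M\ge1$, the lower bound is at least $\sqrt M\max_x\mathrm{se}(x)/73$. For linear demand and fixed $\alpha<1/7$, both loss bounds of Theorem 5 are thus optimal in the worst case up to a constant.

### 5.2 Conservativeness

With one product, Assumption 1 is vacuous and $\mathcal Z_{\rm sdp}$ is the convex hull of $\mathcal Z_0$. The two sets then have the same $\sigma$ and $w$.

**Theorem 12.** *For every $\eta\in(0,1)$ there are $c>0$ and one-product instances, with $w$ and $D/N$ arbitrarily large, that have the following property. The maximizer $\hat x$ of $R_{\hat A}$ solves (2) for every $\lambda$, and for every estimator $\tilde r$, even one that knows $t$, some $A^*$ satisfies*
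$$\operatorname{Av}\mathbb P_t\big(|\tilde r-R(\hat x)|\le c\sigma w^{1/3}\big)\le\eta.$$

Any lower confidence bound of level $1-\alpha$ therefore falls short by more than $c\sigma w^{1/3}$ with average probability at least $1-\alpha-\eta$. This matches Corollary 10 for $\Lambda=\{0\}$ and fixed $K$.

*Proof.* We construct many groups of prices. Each group hides the true revenue of its best member in a narrow range of noise levels, and the optimizer selects that group in roughly the same range.

*The instance.* Let $q$ be a large integer. For $0\le j\le q^2$, put
$$t_j=1+j/q^2,\qquad c_j=\int_q^{2q}e^{a^2/(2t_j^2)}da,\qquad k_j=\lceil c_j\rceil\le2c_j.$$
Let $m=\lceil e^{q^6}\rceil$, and let $\bar\zeta$ be the expected maximum of $m$ independent standard normals, so that $\bar\zeta/q^3\to\sqrt2$. Set $\beta_j=t_jq^3/\bar\zeta$ and $\gamma_j=(4-\beta_j^2)^{1/2}$. For large $q$ we have $q^3/\bar\zeta\le3/4$. Hence $\beta_j\le3/2$ and $|\gamma_j-\gamma_{j'}|\le|j-j'|/q^2$.

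Name the coordinate vectors of $\mathbf R^N$ as $e_{j,i}$ for $i\le k_j$, $e'_l$ for $l\le m$, and $e''$. Give each triple $(j,i,l)$ its own price $x\in[1,2]$, and define
$$x\,v(x)=e_{j,i}+\beta_je'_l+\gamma_je''.$$
The history consists of $N$ other prices, each recorded $n_0$ times, whose features are the coordinate vectors divided by $\sqrt{n_0}$. Thus $W=I$. Take $\Sigma^*=1$.

Every candidate has standard error $\sigma=\sqrt5$, so the penalty in (2) is constant. Since $\log|\mathcal X|=q^6+O(q^2)$, we have $w\le2q^3$ for large $q$. Maximizing over $l$ alone in the last group gives $w\ge2q^3/\sqrt5$.

*The prior.* Give $A^*$ the coefficient $3q^3-q^3t_j^2/2-a_{j,i}$ on $e_{j,i}$, and zero elsewhere. The $a_{j,i}$ are independent, with density $e^{a^2/(2t_j^2)}/c_j$ on $[q,2q]$. This prior does not depend on $t$.

Fix $t\in[1,2]$ and write $\hat A=A^*+t\xi$. The residuals are independent of $(A^*,\xi)$. Put
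$$d_j=q^2(t-t_j),\qquad b_{j,i}=a_{j,i}/q,\qquad u_{j,i}=q(t\xi_{j,i}-a_{j,i}).$$
The $u_{j,i}$ are observed. The pairs $(b_{j,i},u_{j,i})$ are independent, with density
$$\frac1{c_jt\sqrt{2\pi}}\exp\Big(\vartheta_jd_jb^2-\frac{bu}{t^2}-\frac{u^2}{2q^2t^2}\Big),\qquad \vartheta_j=\frac{t+t_j}{2t^2t_j^2}\in(0,1], \tag{8}$$
on $[1,2]\times\mathbf R$.

*Locating the optimizer.* Choose $j_0$ with $|d_{j_0}|\le1/2$. Let $\zeta=\max_l\xi'_l$ and $h=q^2t(\zeta/\bar\zeta-1)$. Maximizing over $l$ and completing the square shows that the selected pair $(j,i)$ maximizes
$$u_{j,i}-\tfrac12(d_j+h)^2+qt\xi''(\gamma_j-\gamma_{j_0}). \tag{9}$$
We exclude three events, each of probability at most $\eta/4$, uniformly in $t$.

First, (G2) gives $\operatorname{Var}\zeta\le1$. For large $q$ we may therefore assume $|h|\le1$ and $|\xi''|\le q/2$. The last term of (9) is then at most $|j-j_0|\le|d_j|+1/2$.

Second, let $C=62\log(4/\eta)$ and $q\ge C$. By (8), each $u_{j_0,i}$ lies in $[-C,0]$ with probability at least
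$$\frac{Ce^{-5/2}}{2\sqrt{2\pi}\,c_{j_0}}\ge\frac{C}{62c_{j_0}}.$$
Except with probability $e^{-C/62}=\eta/4$, one of them does, and its score (9) is at least $-C-9/8$. With $C_1=C+6$, the selected pair must then satisfy
$$u_{j,i}\ge\tfrac12(|d_j|-1)_+^2-|d_j|-C-\tfrac{13}8\ge d_j^2/4-C_1.$$

Third, for $u\ge-C_1$ we have $-bu/t^2\le2C_1-(u+C_1)/4$. By (8), the expected number of pairs with $u_{j,i}+C_1\ge\max\{d_j^2/4,C_2\}$ is at most
$$4e^{2C_1-C_2/8}\sum_je^{4|d_j|-d_j^2/32}.$$
The $d_j$ are spaced one apart, so the sum is bounded by an absolute constant. Choose $C_2=C_2(\eta)>0$ to make this expectation at most $\eta/4$.

With probability at least $1-3\eta/4$, the selected pair therefore satisfies
$$d_j^2/4\le u_{j,i}+C_1<C_2. \tag{10}$$

*The posterior.* Event (10) is determined by the data. Given all the data, the selected $b_{j,i}$ has density proportional to $\exp(\vartheta_jd_jb^2-bu_{j,i}/t^2)$ on $[1,2]$. This density is at most $e^{3|d_j|+|u_{j,i}|}$, which on (10) is bounded by a constant $C_3(\eta)$.

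The revenue $R(\hat x)$ is a known number minus $qb_{j,i}$. On (10), any estimate is thus within $c'q$ of it with conditional probability at most $2c'C_3$. Taking $c'=\eta/(8C_3)$ bounds the total probability by $\eta$. Average over $t$ and select $A^*$ from the prior by Fubini's theorem. Since $\sigma w^{1/3}\le3q$, the constant $c=c'/3$ works. □

The averaging in Corollary 10 cannot be dropped. Keep only the vectors $e_{0,i}$ and fix $t=1$, so that $\sigma=1$ and $w\le\sqrt{2\log k_0}\le3q$. The same proof, with $d_0=0$ and score $u_{0,i}$, forces an error of order $\sigma w$ at this noise level.

## 6 Related Work

The robust formulation is due to [Yabe *et al.*, 2017]. The link between substitutes and submodularity comes from [Ito and Fujimaki, 2016], and a semidefinite relaxation for pricing from [Ito and Fujimaki, 2017]. Threshold rounding is classical [Lovász, 1983; Bertsimas *et al.*, 1999]. [Burer and Natarajan, 2025] study a related relaxation for submodular quadratics with known coefficients. [Guan and Mišić, 2023] study randomized robust prices, and [Buchheim and Kurtz, 2017] reduce robust optimization over convex hulls to a nominal oracle. Section 3 applies these ideas to an estimate that is not submodular and obtains the optimal statistical rate for linear demand. Theorem 6 uses Grothendieck's inequality as [Guédon and Vershynin, 2016] do for community detection. Bounds that depend only on the uncertainty at the optimum are familiar from offline learning [Li *et al.*, 2022].

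Correcting optimism by varying the noise level is due to [Ito *et al.*, 2018], who analyze the bias. [Gupta *et al.*, 2021] prove accuracy bounds for a related correction under stability or weak-coupling conditions. [Yabe and Maehara, 2019] obtain a smaller regularization coefficient by reducing the hypothesis space, with a dimension-free leading term as the sample grows. [Andrews *et al.*, 2024] and [Zrnic and Fithian, 2024] give valid inference on the winner among listed candidates. We know of no bound of order $o(w)$ for these methods over arbitrary strategy sets. Sample splitting and randomization [Rasines and Young, 2023] offer a trade-off similar to that in Theorem 9, but they certify a different strategy, computed from noisier data.

Lemma 7 is a one-sided form of simulation extrapolation [Cook and Stefanski, 1994]. Lemma 8 adapts the exchangeable sampling of [Besag and Clifford, 1989]. Inflating the error is what makes the copies computable without knowing $A^*$.

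## 7 Summary

For additive substitute demand on price ladders, a robust markdown schedule can be computed in polynomial time, whatever the signs of the estimate. Under Gaussian noise, its loss is minimax optimal for linear demand. With more than $(K+2)N$ records, a radius can be selected from a finite set and the revenue certified at level $K/(K+1)$. The cost of certification, averaged over noise levels, has the sharp worst-case order $\sigma w^{1/3}$.

We have not shown that the dependence on $N$ in Theorem 5 is necessary when $N$ is much larger than $M$. On $\mathcal Z_{\rm sdp}$, the tightness bounds refer to $\langle A^*,\hat Z\rangle$, and the rounded schedule may earn more. Theorem 12 uses very many features, so a smaller exponent may be possible for linear demand. We report no experiments.
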